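# The exact degree of the quantum speedup for ridge regression with group effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** For ordinary ridge regression (RR) on dense data, dequantization limits the quantum speedup to a quartic one. We show that this limit disappears once groups of data points have coefficients of their own, as in multi-task learning and linear mixed models, and we determine what replaces it. Suppose the groups are defined by at most $r$ nested or crossed factors, and the normalized regularization hyperparameter is at least $\kappa^{-2}$. At fixed accuracy, estimating the optimal fitting error takes $\Theta(\kappa)$ quantum queries and $\kappa^{2r+4-o(1)}$ classical queries. The same bounds hold for $K$-fold cross-validation with representative folds, and for choosing the hyperparameter by it. Thus one grouping factor already gives a sextic speedup, two nested factors give a speedup of degree eight, and neither degree can be improved. The classical lower bound is unconditional. It holds for well-conditioned inputs and against adaptive algorithms with sampling-and-query access.

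## 1 Introduction

Since the quantum algorithms for linear systems [1] and data fitting [2], regression has been a principal test of what quantum computers can offer to machine learning. When a speedup is polynomial, its degree matters. Quadratic speedups are expected to be consumed by the cost of error correction on early machines, while higher degrees are much more promising [3].

Ridge regression (RR) fits a linear model under a quadratic penalty [4]. In many applications the data come in groups, such as patients in hospitals or ratings indexed by users and items. One then adds to the global coefficient vector a penalized correction for each group. This estimator is known from hierarchical linear models [5], regularized multi-task learning [6] and recommender systems [7]. We call it *RR with group effects*.

Yu, Gao and Wen [8] gave a quantum algorithm for ordinary RR on dense matrices with bounded entries, including the choice of the hyperparameter by cross-validation. Its cost is polynomial in a parameter $\kappa$, which plays the role of a normalized Frobenius norm. Block encodings later brought the cost of solving RR down to linear in this norm [9], [10]. On the classical side, work initiated by Tang [11] removed the dependence on the dimension [12] and reached the fourth power of the norm [13]. Mande and Shao proved a quadratic classical lower bound [14]. Recently Chakrabarti, Herman, Kim and Ozgul showed that the fourth power is necessary, up to a logarithm, for *sampling* from the solution [15]. They note that their bounds do not cover scalar outputs. Exponential separations are known for sparse systems [16], but for dense RR the degree stops at four.

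One ingredient of [8] points beyond this limit. Its *parallel Hamiltonian simulation* processes a direct sum of arbitrarily many dense matrices at essentially the cost of one. In cross-validation the summands never interact, so a classical algorithm can sample a few of them. Group effects produce the same direct sums, but couple them through shared coefficients.

In this paper we determine the resulting speedup for every hierarchical model formula, nested or crossed. If the largest number of factors defining a group is $r$, then

$$
\text{quantum queries}=\Theta(\kappa),\qquad \text{classical queries}=\kappa^{2r+4-o(1)}.
$$

For $r=0$ this carries the quartic bound over to scalar outputs. For every $r\ge1$ it exceeds the quartic limit. The quantum algorithm is assembled from standard tools. The main work is the classical lower bound, together with a classical algorithm that matches it.

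The result has several caveats. It is a worst-case statement about oracle access, so the cost of loading the data is not counted. The lower bound reaches every exponent below $2r+4$, with constants that grow as this value is approached. Finally, the upper bounds for cross-validation assume that no fold dominates the others, in a sense defined below.

## 2 Review of ridge regression with group effects

There are $p$ categorical factors. Data points are indexed by

$$i=(i_0,i_1,\dots,i_p)\in[N_0]\times[N_1]\times\dots\times[N_p],$$

where $i_1,\dots,i_p$ are the levels of the factors and $i_0$ numbers the replicates. Let $N$ be the number of data points.

A *formula* is a family $\mathcal S$ of $D$ subsets of $[p]$. We assume that it is *hierarchical*: $\emptyset\in\mathcal S$, and every nonempty $S\in\mathcal S$ has an element whose removal gives another member of $\mathcal S$. Its *order* is $r=\max_{S\in\mathcal S}|S|$. An *$S$-group* consists of all data points with prescribed values of $(i_j)_{j\in S}$. We write $g_S(i)$ for the $S$-group of $i$.

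The input consists of responses $\mathbf y\in[-1,1]^N$ and, for each $S\in\mathcal S$, a design matrix $\mathbf X^S\in[-1,1]^{N\times M_S}$ with rows $\mathbf x_i^S$. Each $S$-group $g$ has a coefficient vector $\mathbf w_{S,g}\in\mathbb R^{M_S}$. RR minimizes

$$
\frac1N\sum_i\Big(y_i-\sum_{S}\langle\mathbf x_i^S,\mathbf w_{S,g_S(i)}\rangle\Big)^2+\frac1N\sum_{S,g}\alpha_{S,g}\|\mathbf w_{S,g}\|^2,\qquad \alpha_{S,g}=\lambda|g|M_S, \tag{1}
$$

where $\kappa^{-2}\le\lambda\le1$. For $\mathcal S=\{\emptyset\}$ and $M_\emptyset=\Theta(N)$, this is ordinary RR with the range of $\alpha$ used in [8]. In general, $\kappa$ bounds the Frobenius norm of each group's design matrix divided by $\sqrt{\alpha_{S,g}}$.

Put

$$
\mathbf b=\frac{\mathbf y}{\sqrt N},\qquad \mathbf u_{S,g}=\sqrt{\frac{|g|M_S}{N}}\,\mathbf w_{S,g},\qquad Z_{i,(S,g,j)}=\frac{x^S_{ij}\,\mathbf 1[i\in g]}{\sqrt{|g|M_S}}.
$$

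Then (1) equals $\|\mathbf b-Z\mathbf u\|^2+\lambda\|\mathbf u\|^2$. Its minimum, the *optimal fitting error*, is

$$
V(\lambda)=\mathbf b^T(I+ZZ^T/\lambda)^{-1}\mathbf b\in[0,1]. \tag{2}
$$

Equivalently, $V(\lambda)$ is the inner product of $\mathbf b$ with the optimal residual. The columns of $Z$ belonging to one $S$ form a block-diagonal matrix whose blocks have Frobenius norm at most one. Hence $\|Z\|\le\sqrt D$, although $\|Z\|_F$ may be arbitrarily large.

For cross-validation, the data are divided into $K$ known folds with coordinate projectors $P_1,\dots,P_K$. Let $\mathbf u_l$ minimize $\|(I-P_l)(\mathbf b-Z\mathbf u)\|^2+\lambda\|\mathbf u\|^2$. The mean squared cross-validation error is

$$
E(\lambda)=\sum_{l=1}^KE_l,\qquad E_l=\|P_l(\mathbf b-Z\mathbf u_l)\|^2.
$$

For $\Gamma\ge1$, we call the folds *$\Gamma$-representative* if

$$
Z^TP_lZ\preceq\Gamma\big(Z^T(I-P_l)Z+\kappa^{-2}I\big)\quad\text{for all } l. \tag{3}
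$$

Any folds satisfy (3) with $\Gamma=1+\kappa^2\|Z\|^2$.

We study three tasks.

- **Fitting:** given $\lambda$, estimate $V(\lambda)$ within $\epsilon$.
- **Validation:** given $\lambda$ and the promise (3), estimate $E(\lambda)$ within $\epsilon$.
- **Selection:** given at most $L$ candidates in $[\kappa^{-2},1]$ and the promise (3), output one whose $E(\lambda)$ is within $\epsilon$ of the smallest.

A query returns one entry of $\mathbf y$ or of some $\mathbf X^S$. Quantum queries may be made in superposition. Algorithms must succeed with probability $2/3$, and complexities are worst-case over all dimensions and inputs.

## 3 Quantum algorithm

### 3.1 Algorithm 1: estimating the optimal fitting error

We expand (2) in Chebyshev polynomials $\mathrm T_j$ and implement them by a quantum walk, following [9], [17]. Let $a=\sqrt{1+D/\lambda}$ and $\varrho=(a-1)/(a+1)$. The Fourier series of the Poisson kernel gives, for $|x|\le 1$,

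$$
\frac1{1+Dx^2/\lambda}=\sum_{j\ge0}(-1)^jc_j\mathrm T_{2j}(x),\qquad c_0=\frac1a,\quad c_j=\frac{2\varrho^j}{a}\ \ (j\ge1). \tag{4}
$$

The $c_j$ sum to one, and $\sum_{j>J}c_j\le\varrho^J\le e^{-2J/a}$. Take $J=\lceil(a/2)\ln(2/\epsilon)\rceil$. The algorithm has four steps.

(1) Prepare $N^{-1/2}\sum_i|i\rangle\big(y_i|0\rangle+\sqrt{1-y_i^2}\,|1\rangle\big)$. Call the last qubit the response flag. The component with flag $0$ is $\mathbf b$.

(2) Apply to the index register the first of the two isometries

$$
\mathsf A|i\rangle=|i\rangle\sum_{S,j}\frac{|S,j\rangle}{\sqrt{DM_S}}\Big(x_{ij}^S|0\rangle+\sqrt{1-(x^S_{ij})^2}\,|1\rangle\Big),
\qquad
\mathsf B|S,g,j\rangle=\frac1{\sqrt{|g|}}\sum_{i\in g}|i\rangle|S,j\rangle|0\rangle .
$$

They satisfy $\mathsf A^\dagger\mathsf B=Z/\sqrt D$. As in parallel Hamiltonian simulation [8], one query serves all groups at once. The walk $\mathsf W=(2\mathsf A\mathsf A^\dagger-I)(2\mathsf B\mathsf B^\dagger-I)$ satisfies

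$$\mathsf A^\dagger\mathsf W^j\mathsf A=\mathrm T_{2j}\big(\sqrt{ZZ^T/D}\big).$$

(3) Choose $j$ coherently with probability $c_j$, merging all $j>J$ into one outcome. For $j\le J$, run the Hadamard test of $(-\mathsf W)^j$. Record $0$ if $j>J$ or the response flag is $1$. Otherwise record the sign produced by the test.

(4) Estimate the mean of the recorded value within $\epsilon/2$ by amplitude estimation [18].

### 3.2 Time complexity of algorithm 1

By (2) and (4), the mean in step (4) is within $\epsilon/2$ of $V(\lambda)$. One step of the walk uses $O(1)$ queries. The total is therefore

$$O\big(\sqrt D\,\kappa\,\epsilon^{-1}\log(1/\epsilon)\big)$$

queries. For a fixed formula, the gate count is larger by a factor polylogarithmic in the dimensions and in $\kappa/\epsilon$.

### 3.3 Algorithm 2: choosing a good $\lambda$

Let $V_l(\nu)$ be the optimal fitting error after the features and responses of fold $l$ have been multiplied by $\sqrt\nu$. For $0\le\nu\le 1$ the rescaled data are again a valid input. Set $\nu=\epsilon/(16K\Gamma^2)$.

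(1) For every candidate and every fold, estimate $V_l(\nu)$ and $V_l(0)$ within $\nu\epsilon/(8K)$ by algorithm 1. Take medians of repeated runs so that all estimates hold simultaneously with probability $2/3$.

(2) Estimate $E(\lambda)$ by $\sum_l\big(V_l(\nu)-V_l(0)\big)/\nu$.

(3) Output the candidate with the smallest estimate.

### 3.4 Time complexity of algorithm 2

Let $H_l=Z^T(I-P_l)Z+\lambda I$, and write $d=\|H_l^{1/2}(\mathbf u-\mathbf u_l)\|$. By (3), the objective defining $V_l(\nu)$ satisfies

$$
V_l(0)+d^2+\nu\|P_l(\mathbf b-Z\mathbf u)\|^2\ \ge\ V_l(0)+\nu E_l+d^2-2\nu d\sqrt{\Gamma E_l}\ \ge\ V_l(0)+\nu E_l-\nu^2\Gamma E_l .
$$

At $\mathbf u=\mathbf u_l$ the objective equals $V_l(0)+\nu E_l$. Moreover $\mathbf u_l^TH_l\mathbf u_l\le\|\mathbf b\|^2\le1$, so $E_l\le(1+\sqrt\Gamma)^2\le4\Gamma$.

The finite differences in step (2) thus have total bias at most $4K\nu\Gamma^2=\epsilon/4$. The estimation errors add at most $\epsilon/4$. Every $E(\lambda)$ is obtained within $\epsilon/2$, which solves validation and selection with $\tilde O(LK^3\Gamma^2\sqrt D\,\kappa/\epsilon^2)$ queries. The suppressed logarithms do not involve $\kappa$.

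## 4 Classical counterpart

### 4.1 Algorithm 3: fitting on an orthogonal array

Sampling about $\kappa^2$ levels of every factor and keeping all combinations would give an exponent that grows with $p$. For nested factors this is the conditional sampling used in multistage stochastic programming [19]. To make the exponent depend only on $r$, we keep the combinations in a randomized orthogonal array, a device from numerical integration [20].

Let $n$ be the least prime with $n\ge81D(p+1)\kappa^2/\epsilon^2$.

(1) For each $S$, keep $n$ independent uniformly random columns of $\mathbf X^S$.

(2) Choose independent uniformly random functions $\phi_j:\mathbb F_n\to[N_j]$ for $j=0,\dots,p$.

(3) For every polynomial $\pi$ of degree at most $r$ over $\mathbb F_n$, read the response and the retained features of the data point

$$i(\pi)=\big(\phi_0(\pi(0)),\dots,\phi_p(\pi(p))\big).$$

(4) Put two polynomials in the same $S$-group when they agree on $S$. Minimize (1) on this sample, using its own group sizes and $M_S=n$. Output the minimum.

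**Theorem 1.** *Algorithm 3 makes $n^{r+1}(Dn+1)$ nonadaptive queries and estimates $V(\lambda)$ within $\epsilon$ with probability at least $2/3$.*

The proof is in appendix A. The reduction in algorithm 2 is classical, so algorithm 3 also solves validation and selection.

### 4.2 Optimality of the algorithms

*Sampling-and-query access* additionally provides the norms of rows, columns and blocks, and samples from the corresponding length-squared distributions. It is the access given to dequantized algorithms [11]–[13].

**Theorem 2.** *Fix a hierarchical formula of order $r$, an integer $K\ge2$, and $\gamma\in(0,1)$. The following hold for all sufficiently large $\kappa$ and for each of the three tasks, with $\epsilon=1/10$, $\Gamma=1$ and $L=2$.*

*(a) Every classical algorithm needs at least $\kappa^{2r+4-\gamma}$ queries, even with sampling-and-query access. The hard inputs have $O(\kappa^{2r+4}\log^2\kappa)$ entries, and their normal equations have condition number $O(1)$.*

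*(b) Every quantum algorithm needs $\Omega(\kappa)$ entry queries.*

The proof occupies appendices B–E. Its plan is as follows.

Each smallest group hides one bit in a noisy chain of rank-one matrices. Recovering the bit takes almost $\kappa^4$ classical queries. The bit decides whether the group's own coefficients can cancel the prediction it inherits from larger groups.

Each larger group combines almost $\kappa^2$ subgroups so that its own ability to cancel a prediction computes Forrelation of their bits. This multiplies the classical cost by almost $\kappa^2$. The penalties of different levels, however, *add*, up to constant weights. The same order of $\kappa$ therefore serves all $r+1$ levels.

### 4.3 The whole comparison

Combining section 3 with Theorems 1 and 2 gives the main result.

**Theorem 3.** *Fix a hierarchical formula of order $r$, and fix $K,L\ge2$, $\Gamma\ge1$ and $0<\epsilon\le1/10$. Each of fitting, validation and selection has quantum query complexity $\Theta(\kappa)$. Its classical query complexity is $O(\kappa^{2r+4})$, and is $\Omega(\kappa^{2r+4-\gamma})$ for every $\gamma>0$.*

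| Model | Formula | Degree of the speedup |
|---|---|---|
| Ordinary RR | $\emptyset$ | 4 |
| Multi-task RR | $\emptyset,\{1\}$ | 6 |
| Crossed effects, such as users and items | $\emptyset,\{1\},\dots,\{p\}$ | 6 |
| Classes within schools | $\emptyset,\{1\},\{1,2\}$ | 8 |
| Any hierarchical formula of order $r$ | $\mathcal S$ | $2r+4$ |

## 5 Conclusions

The quantum speedup for dense RR has degree exactly $2r+4$, where $r$ is the order of the model formula. No fixed formula gives an exponential speedup at fixed accuracy, and no single polynomial bounds the speedup for all formulas. The quartic limit belongs to models with only one coefficient vector.

We have not determined the lower-order factor $\kappa^{o(1)}$ or the optimal joint dependence on $\kappa$ and $\epsilon$. It also remains open how much of the sextic speedup is present for natural distributions of multi-task data.

## Appendix A. Proof of Theorem 1

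**1. Sampling the features.** Let $G=ZZ^T/\lambda$. Let $\Pi_S$ be the orthogonal projector that averages within $S$-groups. Choosing one random column $\mathbf c_S$ of each $\mathbf X^S$ gives the matrix

$$G_1=\lambda^{-1}\sum_S\operatorname{diag}(\mathbf c_S)\,\Pi_S\operatorname{diag}(\mathbf c_S),$$

with $\mathbb EG_1=G$ and $0\preceq G_1\preceq D\kappa^2I$. Step (1) replaces $G$ by the average $G'$ of $n$ independent copies of $G_1$.

Let $V'$ be the resulting optimal fitting error, and put $\mathbf v=(I+G)^{-1}\mathbf b$. Then $V'-V=\mathbf b^T(I+G')^{-1}(G-G')\mathbf v$. Hence

$$
\mathbb E(V'-V)^2\le\frac{\mathbb E\|G_1\mathbf v\|^2}{n}\le\frac{D\kappa^2}{n}\mathbf v^TG\mathbf v\le\frac{D\kappa^2}n .
$$

**2. Sampling the data points.** Condition on the retained features. Let $\mathbf w$ be the optimal coefficients for these features and all $N$ data points, and let $e_i$ be the residuals. Then $N^{-1}\sum_ie_i^2\le1$ and $V'=N^{-1}\sum_iy_ie_i$. Define

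$$\boldsymbol\zeta^S_i=\mathbf x^S_ie_i/\sqrt n-\lambda\sqrt n\,\mathbf w_{S,g_S(i)}.$$

By the normal equations, the second term is the mean of the first over the $S$-group of $i$. So $\boldsymbol\zeta^S$ has mean zero on each $S$-group, and $N^{-1}\sum_i\|\boldsymbol\zeta_i^S\|^2\le1$.

Fix an $S$-group $\tilde g$ of polynomials and draw $\pi,\pi'$ independently from it. For $j\notin S$ we have $\Pr[\pi(j)=\pi'(j)]=1/n$, because $|S|+1\le r+1$.

If $\pi$ and $\pi'$ differ at every $j\in\{0,\dots,p\}\setminus S$, then $i(\pi)$ and $i(\pi')$ are independent and uniform in their common $S$-group, conditionally on that group. In this case $\mathbb E\langle\boldsymbol\zeta^S_{i(\pi)},\boldsymbol\zeta^S_{i(\pi')}\rangle=0$. For any other pair this expectation is at most one, by the Cauchy–Schwarz inequality. Therefore

$$
\mathbb E\Big\|\frac1{|\tilde g|}\sum_{\pi\in\tilde g}\boldsymbol\zeta^S_{i(\pi)}\Big\|^2\le\frac{p+1}n. \tag{5}
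$$

Write $\tilde Z,\tilde{\mathbf b},\tilde V$ for the quantities of the sample. Give each sampled group the coefficients of the group to which it is mapped. Let $\mathbf u^\circ$ be their normalized form, and let $\mathbf e^\circ=\tilde{\mathbf b}-\tilde Z\mathbf u^\circ$.

The $(S,\tilde g)$ component of $\boldsymbol\Delta=\tilde Z^T\mathbf e^\circ-\lambda\mathbf u^\circ$ is $\sqrt{|\tilde g|/n^{r+1}}$ times the average in (5). Thus $\mathbb E\|\boldsymbol\Delta\|^2\le D(p+1)/n$. The argument for (5), applied with $S=\emptyset$ to $y_ie_i-V'$, also gives

$$\mathbb E(\tilde{\mathbf b}^T\mathbf e^\circ-V')^2\le(p+1)/n.$$

The optimal residual of the sample is $\mathbf e^\circ-\tilde Z(\tilde Z^T\tilde Z+\lambda I)^{-1}\boldsymbol\Delta$. The matrix multiplying $\boldsymbol\Delta$ has norm at most $\kappa/2$, so $|\tilde V-\tilde{\mathbf b}^T\mathbf e^\circ|\le\kappa\|\boldsymbol\Delta\|/2$. Altogether,

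$$\mathbb E|\tilde V-V|\le3\kappa\sqrt{D(p+1)/n}\le\epsilon/3.$$

Markov's inequality completes the proof. ∎

## Appendix B. Derivatives of a decision tree

The following lemma lets us treat adaptive queries almost as if they were fixed in advance. For the family of all $\ell$-sets it is a Fourier growth bound of the kind proved by Tal [21]. The proof adapts the martingale method of Girish, Tal and Wu [22].

We identify a function on $\{\pm1\}^n$ with its multilinear extension, and write $\partial_F=\prod_{e\in F}\partial/\partial z_e$.

**Lemma 1.** *Let $\mathcal A:\{\pm1\}^n\to[0,1]$ be computed by a decision tree of depth $q\le n$, where $n\ge2$. Let $\mathcal F$ be a family of $\ell$-subsets of $[n]$, where $\ell\ge1$. Suppose every $q$-subset of $[n]$ contains at most $\nu$ members of $\mathcal F$, where $\nu\ge1$. Then, for $z\in[-\frac12,\frac12]^n$ and $|c_F|\le1$,*

$$\Big|\sum_{F\in\mathcal F}c_F\,\partial_F\mathcal A(z)\Big|\le2(40\ell\ln n)^{\ell/2}\sqrt\nu .$$

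*Proof.* Run the tree on independent signs $W_e$ with means $z_e$. We may assume that it makes exactly $q$ distinct queries $e_1,\dots,e_q$. Put $Q_j=\{e_1,\dots,e_j\}$.

The variables $\xi_e=W_e/(1+z_eW_e)$ have mean zero and satisfy $|\xi_e|\le2$. Differentiating the product distribution gives $\partial_F\mathcal A(z)=\mathbb E[\mathcal A(W)\prod_{e\in F}\xi_e]$.

For $B\subseteq[n]$ with $|B|\le\ell$, define

$$
\mathcal F_j^B=\{F\in\mathcal F:B\subseteq F\subseteq B\cup Q_j\},\qquad \nu_j^B=|\mathcal F^B_j|,\qquad X_j^B=\sum_{F\in\mathcal F_j^B}c_F\prod_{e\in F\setminus B}\xi_e .
$$

Given the answers, the unqueried $\xi_e$ remain independent with mean zero. The sum in the lemma therefore equals $\mathbb E[\mathcal A(W)X_q^\emptyset]$, and it suffices to bound $\mathbb E|X^\emptyset_q|$.

Let $|B|<\ell$. Then $X_0^B=\nu_0^B=0$. A query in $B$ changes neither quantity, while a query $e_j\notin B$ gives

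$$
X^B_j-X^B_{j-1}=\xi_{e_j}X_{j-1}^{B\cup\{e_j\}},\qquad \nu^B_j-\nu^B_{j-1}=\nu_{j-1}^{B\cup\{e_j\}}. \tag{6}
$$

In particular $X^B$ is a martingale. Put $\Lambda=40\ell\ln n$. We claim that, with high probability,

$$
(X_j^B)^2\le\Lambda^{\ell-|B|}\nu_j^B\quad\text{for all $B$ and $j$}. \tag{7}
$$

For $|B|=\ell$ this always holds. Fix $B$ with $|B|<\ell$ and an integer $1\le\mu\le n^\ell$. Stop $X^B$ just before the first query $e_j\notin B$ for which either $\nu_j^B>\mu$, or (7) fails for $B\cup\{e_j\}$ at time $j-1$. Both conditions are known before the query is answered.

By (6), the increments of the stopped martingale have predictable bounds whose squares sum to at most $4\Lambda^{\ell-|B|-1}\mu$. By the maximal Azuma–Hoeffding inequality, its square ever exceeds $\Lambda^{\ell-|B|}\mu$ with probability at most $2e^{-\Lambda/8}$.

There are at most $n^{2\ell}$ pairs $(B,\mu)$. If none of these events occurs, (7) follows by downward induction on $|B|$, taking $\mu=\nu_j^B$. (When $\nu_j^B=0$, also $X_j^B=0$.) Since always $|X_q^\emptyset|\le(2n)^\ell\le n^{2\ell}$, we obtain

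$$\mathbb E|X_q^\emptyset|\le\Lambda^{\ell/2}\sqrt\nu+2n^{4\ell}e^{-\Lambda/8}\le2\Lambda^{\ell/2}\sqrt\nu. \qquad ∎$$

## Appendix C. The problem inside one group

**1. Definition.** Fix an integer $k\ge1$. Let $\theta>0$ be small and $m=\lceil\theta^{-2}\ln(1/\theta)\rceil$. Take layers $Y_0,\dots,Y_{4k}$ of $m$ vertices each, and join consecutive layers completely. The edges between $Y_{2k}$ and $Y_{2k+1}$ are the *middle edges*.

We regard a vector indexed by the edges as a matrix. Its rows are the vertices of the even layers, its columns are those of the odd layers, and it is zero on nonedges.

A *labeling* $\sigma$ assigns a number in $[-1,1]$ to every vertex, with $\sigma=1$ on $Y_0\cup Y_{4k}$. For $\beta\in[-1,1]$, put

$$
z_{vv'}(\sigma,\beta)=\begin{cases}\beta\theta\sigma_v\sigma_{v'}&\text{on middle edges},\\ \theta\sigma_v\sigma_{v'}&\text{on other edges.}\end{cases}
$$

For an assignment $W$ of signs to the edges, define $\mathrm{Ch}(W)=\beta\in\{\pm1\}$ if some labeling satisfies

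$$
\|\sigma_{Y_j}\|^2\ge m/4\ \text{ for all } j,\qquad \|W-z(\sigma,\beta)\|\le C_0\sqrt m. \tag{8}
$$

Here $C_0$ is a large absolute constant. We check below that $\beta$ is unique.

Let $\mathcal D_\beta$ be the following distribution of $W$. The labels of the interior layers are independent and uniform on $[-1,1]$. Given them, the signs $W_e$ are independent with means $z_e(\sigma,\beta)$.

An $m\times m$ matrix with independent, centered, bounded entries has norm $O(\sqrt m)$ with probability $1-o(1)$ [23, Theorem 4.4.5]. The matrix $W-z$ is block bidiagonal with such blocks, and $\mathbb E\sigma_v^2=1/3$ in the interior. So for $\beta=\pm1$, (8) holds under $\mathcal D_\beta$ with probability $1-o(1)$ as $\theta\to0$.

**2. Least-squares form.** For $\rho=\pm1$, let $\mathbf a_\rho$ be the vector on the rows that equals $1$ on $Y_0$, $\rho$ on $Y_{4k}$, and $0$ elsewhere.

**Lemma 2.** *Let $\beta=\pm1$, let $\sigma$ satisfy the first condition of (8), and put $z=z(\sigma,\beta)$. Let $t\in\mathbb R$.*

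*(i) If $\beta=\rho$, then for every $\mathbf w$ the entries of $t\mathbf a_\rho+z\mathbf w$ have mean square at least $t^2/(2k+1)^2$.*

*(ii) If $\beta=-\rho$, then $t\mathbf a_\rho+z\mathbf w=0$ for some $\mathbf w$ with $2km\|\mathbf w\|^2\le16k^2t^2/\theta^2$.*

*Proof.* For odd $j$ put $d_j=\theta\langle\sigma_{Y_j},\mathbf w_{Y_j}\rangle$. On the successive even layers, $t\mathbf a_\rho+z\mathbf w$ equals $\sigma$ times

$$t+d_1,\quad d_1+d_3,\quad\dots,\quad d_{2k-1}+\beta d_{2k+1},\quad\dots,\quad d_{4k-1}+\rho t,$$

where $\beta$ appears only on $Y_{2k}$. A signed sum of these $2k+1$ numbers equals $(\beta+\rho)t$. If $\beta=\rho$, their squares sum to at least $4t^2/(2k+1)$. Since $\|\sigma_{Y_j}\|^2\ge m/4$, this gives (i).

If $\beta=-\rho$, all of them vanish for suitable $d_j=\pm t$. Taking $\mathbf w_{Y_j}$ parallel to $\sigma_{Y_j}$ gives $\|\mathbf w_{Y_j}\|^2\le4t^2/(\theta^2m)$, which proves (ii). ∎

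Suppose $W$ satisfied (8) with both signs. The two matrices $z$ would then differ by at most $2C_0\sqrt m$ in norm. Take $t=1$ and the vector $\mathbf w$ that (ii) provides for one of them. For the other, it leaves a residual of norm $O(1/\theta)=o(\sqrt m)$, contradicting (i). Hence $\mathrm{Ch}$ is a well-defined partial function for small $\theta$.

**3. Classical hardness.** Write $R$ for bounded-error randomized query complexity. For the related problem of estimating dense MAX-CUT, He [24] proved a quartic nonadaptive lower bound and a cubic adaptive one. Here we need an almost quartic bound against adaptive algorithms. Combining interpolation with integration by parts is an idea used by Bansal and Sinha [25] for Forrelation.

**Lemma 3.** *For every $\gamma\in(0,1)$ there is a $k$ such that $R(\mathrm{Ch})\ge\theta^{-4+\gamma}$ for all sufficiently small $\theta$.*

*Proof.* Choose an odd $k>4/\gamma$. Let $\mathcal A$ be a decision tree of depth $q=\lfloor\theta^{-4+\gamma}\rfloor$. Its acceptance probability under $\mathcal D_\beta$ is

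$$\Phi(\beta)=\mathbb E_\sigma\mathcal A(z(\sigma,\beta)).$$

By Yao's principle it suffices to prove $\Phi'(\beta)=o(1)$, uniformly in $\mathcal A$ and $\beta\in[-1,1]$.

For $1\le\ell\le k$, let $\mathcal W_\ell$ be the set of walks $\pi=(v_0,\dots,v_\ell)$ with distinct edges such that $v_0\in Y_{2k}$, $v_1\in Y_{2k+1}$, and none of $v_1,\dots,v_{\ell-1}$ equals $v_0$. These walks never reach $Y_0$ or $Y_{4k}$.

Let $j_v$ count the occurrences of $v$ among $v_1,\dots,v_{\ell-1}$. Let $a(\pi)$ count the middle edges of $\pi$ other than its first edge. With $\omega(x)=(1-x^2)/2$, define

$$
\Psi_\pi=\theta^\ell\beta^{a(\pi)}\sigma_{v_0}\sigma_{v_\ell}\prod_v\frac{\omega(\sigma_v)^{j_v}}{j_v!}\cdot\partial_\pi\mathcal A(z),
$$

where $\partial_\pi$ differentiates in the edges of $\pi$. By the chain rule, $\Phi'(\beta)=\sum_{\pi\in\mathcal W_1}\mathbb E\Psi_\pi$.

For $x$ uniform on $[-1,1]$ and a polynomial $G$, integration by parts gives

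$$
\mathbb E\Big[x\,\frac{\omega(x)^j}{j!}\,G(x)\Big]=\mathbb E\Big[\frac{\omega(x)^{j+1}}{(j+1)!}\,G'(x)\Big], \tag{9}
$$

because $\omega'(x)=-x$ and $\omega(\pm1)=0$.

Suppose $\ell<k$ and $v_\ell\ne v_0$. Apply (9) with $x=\sigma_{v_\ell}$ and $G=\partial_\pi\mathcal A(z)$. Then $G'$ is the sum, over the neighbors $v'$ of $v_\ell$, of $\theta\sigma_{v'}\partial_{v_\ell v'}\partial_\pi\mathcal A(z)$, with an extra factor $\beta$ for middle edges. Edges already in $\pi$ contribute zero, by multilinearity. Thus $\mathbb E\Psi_\pi$ is the sum of $\mathbb E\Psi_{\pi'}$ over all extensions $\pi'\in\mathcal W_{\ell+1}$ of $\pi$. Iterating,

$$
\Phi'(\beta)=\sum_{\ell<k}\ \sum_{\substack{\pi\in\mathcal W_\ell\\ v_\ell=v_0}}\mathbb E\Psi_\pi+\sum_{\pi\in\mathcal W_k}\mathbb E\Psi_\pi. \tag{10}
$$

The closed walks in (10) have even length $\ell\ge4$, since the graph is bipartite. Each is determined by its oriented edges in odd positions. So any set of $q$ edges contains at most $(2q)^{\ell/2}$ of them. Likewise, it contains at most $(2q)^{(k+1)/2}$ walks of the odd length $k$.

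Fix $\sigma$ and collect the terms of (10) by their edge sets. A set of $\ell$ edges receives a coefficient of magnitude at most $\ell!\,\theta^\ell$. Apply Lemma 1 for each $\ell$, with $4km^2$ variables, and then average over $\sigma$. Up to a factor polylogarithmic in $1/\theta$, this bounds $|\Phi'(\beta)|$ by

$$
\sum_{4\le \ell<k}(\theta^4q)^{\ell/4}+q^{1/4}(\theta^4q)^{k/4}\ \le\ k\theta^\gamma+\theta^{\gamma k/4-1}.
$$

Both exponents are positive, so $\Phi'(\beta)=o(1)$. ∎

## Appendix D. The problem that links the groups

**1. Forrelation and composition.** Fix $h\ge2$, and let $n/h$ be a power of two. Split $x\in\{\pm1\}^n$ into the diagonals of $h$ matrices $\mathsf D_1,\dots,\mathsf D_h$. Let $\mathsf H$ be the normalized Hadamard matrix and $|+\rangle$ the uniform unit vector. The $h$-fold Forrelation of Aaronson and Ambainis [26] is

$$\operatorname{forr}(x)=\langle+|\mathsf D_1\mathsf H\mathsf D_2\cdots\mathsf H\mathsf D_h|+\rangle .$$

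Put $f(x)=1$ if $\operatorname{forr}(x)\ge2^{-5h}$, and $f(x)=-1$ if $|\operatorname{forr}(x)|\le2^{-5h-1}$. Bansal and Sinha [25] proved that $R(f)=\tilde\Omega(n^{1-1/h})$ for fixed $h$.

We also use three theorems about arbitrary partial Boolean functions $f$ and $g$, where $f$ has $n$ bits. They involve the noisy query complexity $\operatorname{noisyR}$ and the gap-majority function on $t$ bits, which has $R(\mathrm{GapMaj}_t)=\Theta(t)$.

- $R(f\circ g)=\Omega(\operatorname{noisyR}(f)\,R(g))$ [27].
- $R(f\circ g)=\Omega(R(f)\sqrt{R(g)})$ [28].
- $R(f\circ\mathrm{GapMaj}_t)=O(t\operatorname{noisyR}(f)+n)$ [29].

As in [29], compare the last two statements, here with $t$ a large constant multiple of $n^2/R(f)^2$. This gives $\operatorname{noisyR}(f)=\Omega(R(f)^2/n)$. For Forrelation and every partial $g$, it follows that

$$
R(f\circ g)\ge n^{1-2/h-o(1)}R(g). \tag{11}
$$

**2. A quantum algorithm with a small workspace.** The number $\operatorname{forr}(x)$ is an amplitude of an $h$-query circuit. Amplitude estimation [18] computes $f$ with bounded error using $O_h(1)$ queries and $O_h(1)$ additional qubits. It succeeds on, and preserves, each of the two relevant eigenvectors of the Grover iterate. It can therefore be repeated on the same register and followed by a majority vote.

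Consequently, for every $\eta\in(0,1/2)$ there are a number $T=O_h(\log(1/\eta))$ independent of $n$, and a dimension $s$ equal to $n$ times a constant depending on $h$ and $\eta$, such that

$$
\|\Pi_{-f(x)}U_TO_x\cdots U_1O_x\boldsymbol\psi\|\le\eta\quad\text{for all $x$ in the domain of $f$}. \tag{12}
$$

Here $\Pi_{\pm1}$ are complementary orthogonal projectors. The query operator is $O_x=\operatorname{diag}(x_{\iota(j)})_{j\in[s]}$, for a fixed map $\iota:[s]\to\{0,\dots,n\}$ and $x_0=1$.

By doubling the dimension we take all matrices to be real. By prefixing two queries that cancel, we take $\boldsymbol\psi=s^{-1/2}(1,\dots,1)^T$.

**3. Least-squares form.** The next lemma is a version of Reichardt's conversion of algorithms into span programs [30], arranged so that all entries are bounded. Put

$$\mathcal C=[T]\times[s]\times\{\pm1\},\qquad n_0=|\mathcal C|=2Ts,\qquad \theta=(6n_0\ln n_0)^{-1/2}. \tag{13}$$

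Call $c=(a,j,\rho)\in\mathcal C$ *active* for $x$ if $x_{\iota(j)}=\rho$.

**Lemma 4.** *There are $\boldsymbol\tau\in\{0,\pm1\}^{\mathcal C}$ and matrices $\Xi_{1},\Xi_{-1}\in[-1,1]^{n_0\times n_0}$ of norm at most $n_0\theta$, all independent of $x$, with the following properties. For $\beta=\pm1$ write $\boldsymbol\xi=\boldsymbol\tau+\Xi_\beta\mathbf w$.*

*(i) If $f(x)=\beta$, then $n_0^{-1}\sum_{c\ \mathrm{active}}\xi_c^2\ge(2T)^{-2}$ for every $\mathbf w$.*

*(ii) If $f(x)=-\beta$, then some $\mathbf w$ satisfies*

$$\frac1{n_0}\sum_{c\ \mathrm{active}}\xi_c^2\le\eta^2,\qquad\frac{\|\boldsymbol\xi\|^2}{n_0}\le2,\qquad n_0\|\mathbf w\|^2\le\frac2{\theta^2}.$$

*Proof.* Let $\boldsymbol\phi_1,\dots,\boldsymbol\phi_T\in\mathbb R^s$ be arbitrary subject to $\Pi_\beta U_T\boldsymbol\phi_T=0$. Put $\boldsymbol\psi_1=\boldsymbol\psi$, $\boldsymbol\psi_{a+1}=U_a\boldsymbol\phi_a$, and

$$\xi_{a,j,\rho}=\sqrt s\,(\phi_{a,j}-\rho\,\psi_{a,j}).$$

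These vectors $\boldsymbol\xi$ form an affine space $\boldsymbol\tau+\mathcal V_\beta$, where $\boldsymbol\tau$ corresponds to all $\boldsymbol\phi_a=0$. Thus $\tau_{1,j,\rho}=-\rho$, and the other entries of $\boldsymbol\tau$ vanish. For vectors in $\mathcal V_\beta$, the entries with $a=1$ do not depend on $\rho$. Hence $\boldsymbol\tau\perp\mathcal V_\beta$.

Let $P$ be the orthogonal projector onto $\mathcal V_\beta$, and let $Q$ be a Haar-random orthogonal matrix. Each row of $P$ has norm at most one. So each entry of $PQ$ exceeds $\sqrt{6\ln n_0/n_0}$ in magnitude with probability at most $2n_0^{-3}$. Fix $Q$ for which no entry does, and set $\Xi_\beta=n_0\theta PQ$. This matrix has entries in $[-1,1]$ and range $\mathcal V_\beta$. For any $\boldsymbol\xi$ in the affine space,

$$
\frac1{n_0}\sum_{c\ \mathrm{active}}\xi_c^2=\frac1{2T}\sum_{a=1}^T\|\boldsymbol\phi_a-O_x\boldsymbol\psi_a\|^2. \tag{14}
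$$

Suppose $f(x)=\beta$. By (12), the $\Pi_\beta$-component of the true final state has norm at least $\sqrt{1-\eta^2}$, while that of $U_T\boldsymbol\phi_T$ is zero. By telescoping, the distance between these two vectors is at most $\sum_a\|\boldsymbol\phi_a-O_x\boldsymbol\psi_a\|$. So (14) is at least $(1-\eta^2)/(2T^2)$, which proves (i).

Suppose $f(x)=-\beta$. Take $\boldsymbol\phi_a=O_x\boldsymbol\psi_a$ for $a<T$, and $\boldsymbol\phi_T=U_T^{-1}\Pi_{-\beta}U_TO_x\boldsymbol\psi_T$. By (12), the quantity (14) is at most $\eta^2$. Also

$$\|\boldsymbol\xi\|^2=2s\sum_a\big(\|\boldsymbol\phi_a\|^2+\|\boldsymbol\psi_a\|^2\big)\le2n_0.$$

Finally take $\mathbf w=Q^{-1}(\boldsymbol\xi-\boldsymbol\tau)/(n_0\theta)$. Since $\|\boldsymbol\xi-\boldsymbol\tau\|\le\|\boldsymbol\xi\|$, we get $n_0\|\mathbf w\|^2\le2/\theta^2$. ∎

## Appendix E. Proof of Theorem 2

**1. Parameters.** Take $k$ from Lemma 3 with $\gamma/3$ in place of $\gamma$, and take $h\ge\max\{2,12r/\gamma\}$. Define

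$$\mu=\frac{(2T)^{-r}}{2k+1},\qquad\delta=\frac\mu{100}.$$

Since $T=O_h(\log(1/\eta))$, we can fix a constant $\eta$ with $2^r\eta^2\le\delta^2/100$.

Let $A$ be a constant that is sufficiently large in terms of these constants and $K$. Doubling $n$ changes the value of $\theta$ in (13) by a factor less than two. So for large $\kappa$ we can choose $n$ with

$$A\le\kappa\theta\le2A.$$

Then $n=\kappa^{2-o(1)}$. We use the same $\theta$ in appendix C.

Let $F=f\circ\dots\circ f\circ\mathrm{Ch}$, with $r$ copies of $f$. By (11) and Lemma 3, for large $\kappa$,

$$
R(F)\ge\kappa^{2r(1-2/h)+4-\gamma/3-o(1)}\ge\kappa^{2r+4-\gamma}. \tag{15}
$$

It remains to reduce $F$ to each of the three tasks.

**2. The core of the data set.** After renaming the factors, $\mathcal S$ contains the chain $\emptyset,\{1\},\dots,\{1,\dots,r\}$. Give every other factor one level, and every other member of $\mathcal S$ one feature that is identically zero. The groups of the chain form a tree of depth $r$.

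Every node $v$ of depth $d$ receives a sign $\beta_v$ and an input to $f^{\circ(r-d)}\circ\mathrm{Ch}$. We call $v$ *active* if the value of its input equals $\beta_v$.

- The root receives the sign $+1$ and the input to $F$.
- A node of depth $d<r$ has one child for every $c=(a,j,\rho)\in\mathcal C$. The child receives the sign $\rho$ and block number $\iota(j)$ of its parent's input. If $\iota(j)=0$, it receives a fixed input of value $+1$. The active children are thus the active elements of $\mathcal C$ in Lemma 4.
- A node $v$ of depth $r$ holds an input $W_v$ to $\mathrm{Ch}$, and has one data point for each row of $W_v$.

All responses in the core are zero. A node of depth $d$ has a coefficient vector $\mathbf w_v$ of dimension $M_d$, where $M_d=n_0$ for $d<r$ and $M_r=2km$. There is also one scalar parameter $t$. Put $t_{\rm root}=t$, and for a child $c$ of $v$ put

$$t_c=\tau_ct_v+(\Xi_{\beta_v}\mathbf w_v)_c.$$

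The predictions on the data points of a node $v$ of depth $r$ are defined to be

$$t_v\mathbf a_{\beta_v}+W_v\mathbf w_v.$$

Unrolling the recursion writes each prediction as a linear function of $t$ and of the coefficient vectors along its path. Its coefficients lie in $[-1,1]$, and we take them as the features. The input to $F$ enters only through the signs in the matrices $W_v$.

Let $\mathcal L(t,\mathbf w)$ be the mean squared prediction over the core. Let $\bar{\mathcal L}$ be the same quantity with each $W_v$ replaced by a matrix $z$ satisfying (8). Define

$$\mathcal P(\mathbf w)=\sum_{d=0}^rM_d\cdot\big(\text{average of $\|\mathbf w_v\|^2$ over nodes of depth $d$}\big).$$

By (8) and the triangle inequality,

$$
\big|\sqrt{\mathcal L}-\sqrt{\bar{\mathcal L}}\big|\le C_0\sqrt{\mathcal P/m}. \tag{16}
$$

Since $m\theta^2\to\infty$, the right side is $o(1)$ whenever $\mathcal P=O(\kappa^2)$. We claim that, for every $t$,

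$$
F=+1\ \Longrightarrow\ \bar{\mathcal L}\ge\mu^2t^2\ \text{ for all }\mathbf w, \tag{17}
$$

$$
F=-1\ \Longrightarrow\ \bar{\mathcal L}\le2^r\eta^2t^2\ \text{ and }\ \mathcal P\le18k^22^rt^2/\theta^2\ \text{ for some }\mathbf w. \tag{18}
$$

Both follow by induction on the height $j$ of a subtree.

For (17), we show that an active node $v$ of height $j$ has loss at least $(2T)^{-2j}t_v^2/(2k+1)^2$. For $j=0$ this is Lemma 2(i). For $j>0$, keep only the losses of the active children and apply Lemma 4(i), scaled by $t_v$.

For (18), use at an inactive node the vector of Lemma 2(ii), or that of Lemma 4(ii) scaled by $t_v$, and recurse into its inactive children. In the subtree of an active child $c$, set all coefficients to zero, which leaves loss at most $t_c^2$. An inactive node of height $j$ then has loss at most $a_jt_v^2$ and penalty at most $b_jt_v^2/\theta^2$, where

$$a_0=0,\quad a_j=\eta^2+2a_{j-1},\qquad b_0=16k^2,\quad b_j=2+2b_{j-1}.$$

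Solving these recursions gives (18).

**3. The complete data set.** Multiply the number of levels of factor $1$ by eight, or the number of replicates if $r=0$. One eighth of the data points form the core, six eighths form the *probe*, and one eighth form the *decoy*. Then make $2K$ replicates of every data point and put two in each fold.

We use $K+1$ scalar parameters $t,t'_1,\dots,t'_K$ at the root. Each is implemented as $\theta$ times the sum of $M_0$ new coefficients, whose feature columns are identical. The root then has $(K+2)M_0$ features. At an optimum the $M_0$ coefficients are equal, so a scalar with value $t$ contributes $(K+2)t^2/\theta^2$ to $\|\mathbf u\|^2$. The core coefficients contribute between $\mathcal P/8$ and $(K+2)\mathcal P$.

The new data points are as follows. All their other features are zero.

- A probe point has response $1$ and prediction $\delta t$.
- In fold $l$, half of the decoy points have response $1$ and prediction $t'_l$. The other half have response $-1$ and prediction $t'_{l+1}$, with indices taken modulo $K$.

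The core and probe are identical in all folds, and each $t'_l$ has equal weight in two folds. Hence (3) holds with $\Gamma=1$.

Every block of $Z$ has norm $O(\theta)$. This follows from $\|\Xi_{\pm1}\|\le n_0\theta$ for the upper levels, from (8) for the lowest level, and from the bound $\theta$ on the entries of the new columns. So $\|Z\|=O(1/\kappa)$, and the normal equations have bounded condition number. The number of entries is $O(n_0^rm^2)=O(\kappa^{2r+4}\log^2\kappa)$.

**4. The values of $V$ and $E$.** First let $\lambda=\kappa^{-2}$.

The decoy shares no parameter with the other points. In the fit to all data every $t'_l$ is zero, so the decoy contributes $1/8$ to $V$. When fold $l$ is held out,

$$t'_{l+1}=-t'_l=\big(1+16K(K+2)/(\kappa\theta)^2\big)^{-1}.$$

Its predictions on that fold have the wrong sign. For large $A$, its contribution to $E$ therefore lies in $[0.49,0.5]$.

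The core and probe together have loss

$$\mathcal M=\tfrac34(1-\delta t)^2+\tfrac18\mathcal L.$$

The fit to all data minimizes $\mathcal M$ plus the penalty. Every training run minimizes $(1-1/K)\mathcal M$ plus the penalty, and the contribution to $E$ is the value of $\mathcal M$ at that minimizer. Both minimizers have penalty at most one. Hence $\mathcal P\le8\kappa^2$ there, and the error in (16) is $o(1)$.

Suppose $F=+1$. If $|\delta t|\le0.03$, the first term of $\mathcal M$ exceeds $0.7$. Otherwise $\mu|t|>3$, and by (16) and (17) the second term exceeds $1$. So $\mathcal M\ge0.7$ at both minimizers.

Suppose $F=-1$. Take $t=1/\delta$ and the coefficients from (18). Then $\mathcal M\le1/800+o(1)$, and the penalty is at most $0.01$ for large $A$. Both minima are thus at most $0.02$, and $\mathcal M\le0.04$ at the minimizer of a training run.

Now let $\lambda=1$. Then $\|Z\mathbf u_l\|\le\|Z\|^2=o(1)$, so $E(1)=\|\mathbf b\|^2+o(1)$. In summary:

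| | $V(\kappa^{-2})$ | $E(\kappa^{-2})$ | $E(1)$ |
|---|---|---|---|
| $F=+1$ | $\ge0.82$ | $\ge1.19$ | $0.875+o(1)$ |
| $F=-1$ | $\le0.15$ | $\le0.54$ | $0.875+o(1)$ |

Solving fitting or validation at $\lambda=\kappa^{-2}$ within $1/10$ determines $F$. So does selection between the candidates $\kappa^{-2}$ and $1$.

Each entry of the data depends on at most one input bit. The magnitudes of all entries are independent of the input, so norms and length-squared samples can be supplied without reading any bit. Part (a) now follows from (15).

**5. The quantum lower bound.** Set all features of the core to zero, and let $M_0=\lfloor\theta^{-2}\rfloor$. Keep the decoy, and keep the number of root features at $(K+2)M_0$ by using zero columns. In place of the scalar $t$, give every probe point the same feature vector $x\in\{0,1\}^{M_0}$, of Hamming weight at most one. Again $\Gamma=1$ and $\|Z\|=O(1/\kappa)$.

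If $x=0$, then $\mathcal M=3/4$ and the first row of the table applies. Otherwise the probe can be fitted exactly with penalty at most $(K+2)/A^2$, and the second row applies.

Each task therefore solves unstructured search on $M_0$ bits. This takes $\Omega(\sqrt{M_0})=\Omega(\kappa)$ quantum queries [31], which proves part (b). ∎
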